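# Near-Optimal Distributed Caching with a Constant Number of Updates per Slot for Arbitrarily Dense Cells of Comparable Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study content placement in a cellular network whose base stations have overlapping coverage regions and caches of limited size. The demand is known, and the objective is the probability that a request can be served by a covering cache. We assume that the regions are convex, that their diameters are at most a fixed multiple of the smallest inradius, and that the demand density of each file varies by a bounded factor on the scale of a region.

We give an asynchronous distributed algorithm in which each memory slot repeatedly proposes one replacement file and accepts it by the Metropolis rule. For every $\varepsilon>0$, the expected hit probability is at least $1-\varepsilon$ times the global optimum after a constant number of updates per slot, and at all later times. The constant depends only on $\varepsilon$ and the two regularity bounds. It does not depend on the number of base stations, their density, their capacities, the library size or the popularity law.

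The constant is doubly exponential in a power of $1/\varepsilon$. For equal discs on a grid of fixed relative spacing, with equal capacities and uniform users, one temperature suffices for the whole network and the constant is singly exponential. We also show that strict Nash equilibria of the noiseless placement game can lose more than 19% of the optimum with equal discs.

## 1. Introduction

Caching at base stations relieves the backhaul of a cellular network. When coverage regions overlap, a user can reach several caches, and neighbouring caches gain from storing different files. Coordination is most valuable in dense networks with large libraries, which is also where the number of possible placements is largest.

Avrachenkov, Goseling and Serbetci [1] formulated this problem as a potential game and studied two kinds of distributed algorithm. Best response is cheap, but it may stop at a local optimum. Simulated annealing reaches the global optimum, but its guarantee is asymptotic. Their experiments suggest that a little local work is enough to come close to the optimum.

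The aim of this paper is to prove that low complexity and near-optimality can be had together, however dense the network and however large the caches and the library.

We consider a noisy better response rule that changes one stored file at a time, and our analysis does not require the resulting Markov chain to mix. The main difficulty is that a bounded part of the plane may contain any number of interacting slots, each choosing among any number of files. We show that a placement far from the optimum can be improved by picking a *random sample of files of bounded expected size* and reshuffling their copies inside one square. Such improvements are so numerous that single-slot updates find them at a rate that does not decay with the density.

The contributions are the following.

- For convex regions of comparable diameter and inradius, and locally regular demand, we obtain a $(1-\varepsilon)$-approximation in expectation with a constant number of updates per slot (Theorem 1). The popularity of the files may depend on the location.
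- If the amount of reachable storage and the demand it could serve are comparable across the network, we prove that the ordinary Metropolis rule at a single temperature suffices (Theorem 2). This covers the discrete placement model of [1], with its exact objective and its initial placement (Corollary 1).
- We remove this comparability condition by letting each cache choose its temperature from local data and one shared random number (Theorem 3).
- We show that noiseless best response can stop far from the optimum, and that exact optimization is NP-hard in the lattice model used in our analysis (Propositions 1 and 2).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 analyzes balanced networks, and Section 5 treats general networks. Section 6 contains the negative results and Section 7 concludes. A geometric lemma is proved in the appendix.

## 2. Related work

Shanmugam et al. [2] proved that placement is NP-hard for a general bipartite graph of users and caches. They gave a greedy $1/2$-approximation and a centralized $1-(1-1/d)^d$ approximation, where $d$ is the largest number of caches that a user can reach. This ratio tends to $1-1/e$ in dense networks, and we know of no better published polynomial-time guarantee for the geographic model. Pintér and Stangl [3] showed that exact optimization is fixed-parameter tractable in the number of caches. Błaszczyszyn and Giovanidis [4] optimized over independent random placements. Approximation schemes are known for several geometric covering problems [5, 6], but there a single family of regions is selected, whereas here many files compete for the same regions.

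Several distributed policies are optimal in a limit. These include the annealing algorithm of [1], which rests on Hajek's theorem [7], and the Gibbs sampler of Chattopadhyay, Błaszczyszyn and Keeler [8], who also suggested replacing one file at a time. The request-driven policy of Neglia et al. [9] is asymptotically optimal under the characteristic time and exponentialization approximations. None of these results bounds the time to near-optimality uniformly in the network.

For log-linear learning in general potential games, the bound of Maddux, Ouhamma and Kamgarpour [10] is exponential in the number of players. Shah and Shin [11] and Borowski and Marden [12] obtained nearly linear bounds when there are few actions and few groups of interchangeable players. Neither restriction holds in our problem.

The closest result on the dynamics is that of Skachkov and Dorn [13]. They proved that the single-vertex Metropolis process is an efficient approximation scheme for maximum induced subgraph problems on minor-free graphs. Their variables are binary, and their improvements take place in regions with boundedly many vertices. Our interaction graphs contain arbitrarily large cliques, and the number of values per variable is unbounded.

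We use several known ideas. Free energy as a Lyapunov function for lattice dynamics goes back to Holley [14]. Liu et al. [15] developed the use of small entropy production to obtain guarantees without mixing. The shifted partition is due to Hochbaum and Maass [5], and Lemma 8 contains a path comparison in the spirit of [16]. Approximating an allocation problem by a random sample is familiar from online allocation [17]. The restriction of each cache to a short list of files adapts an observation of [1]. The new steps are the use of sampled files to generate bounded exchanges (Lemmas 7 and 8) and the estimates that make the argument uniform in the density.

## 3. Model and Problem Definition

There are $N$ caches and $J$ files of equal size. Cache $i$ covers a region $A_i\subset\mathbb R^2$ and consists of $K_i$ *slots*, each of which stores one file. We write $A_s$ for the region of the cache that owns slot $s$. Requests for file $j$ have density $\varphi_j\ge0$ on $A_{cov}=\bigcup_i A_i$, and the total mass of all requests is one.

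A placement $\sigma$ assigns a file $\sigma_s$ to every slot. We allow repeated files within a cache, as well as *blank* files that have no demand. This does not change the optimum, since such entries can be overwritten at no cost.

**Problem 1.** Maximize over all placements
$$P_{hit}(\sigma)=\sum_{j=1}^J\int_{\bigcup_{s:\sigma_s=j}A_s}\varphi_j(y)\,dy .$$

We make two assumptions, with constants $\rho>0$ and $\kappa\ge1$.

**(A1)** Every $A_i$ is convex, has diameter at most $1$, and contains a disc of radius $\rho$.

**(A2)** For every file $j$ and all $y,y'\in A_{cov}$ with $|y-y'|\le2$, we have $\varphi_j(y)\le\kappa\varphi_j(y')$.

The model of [1] with equal discs has $\varphi_j=a_j/|A_{cov}|$, where $a_j$ is the popularity of file $j$. It satisfies both assumptions with $\rho=1/2$ and $\kappa=1$, wherever the base stations are located.

Each slot has an independent Poisson clock of rate one and is updated when its clock rings. Time $t$ therefore equals the expected number of updates per slot.

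**Theorem 1.** *For $\varepsilon\in(0,1)$ there is $t^*\le\exp\exp\big((\kappa/(\varepsilon\rho))^{O(1)}\big)$, depending only on $\varepsilon,\rho,\kappa$, with the following property. Take any network satisfying (A1) and (A2), and run Algorithm 2 with accuracy $\varepsilon/2$ on the pixel instance of Lemma 1. Then*
$$\mathbb E\,P_{hit}(\sigma(t))\ge(1-\varepsilon)\max_\sigma P_{hit}(\sigma)\qquad\text{for all }t\ge t^*.$$

### 3.1 Lattice instances

A *lattice instance of range* $R\in\mathbb N$ has a finite set of *sites* $X\subset\mathbb Z^2$, arbitrary demands $w(x,j)\ge0$, and a region $P_s\subseteq X$ for each slot. Two sites are *close* if $\|x-y\|_\infty<R$, and any two sites of one region must be close. We ignore uncovered sites and slots with an empty region. Put $Q=4R^2$. At most $Q$ sites are close to a given site, and $|P_s|\le Q$.

File $j$ is *available* at $x$ if a slot covering $x$ stores it. Let $h_{xj}(\sigma)$ equal $w(x,j)$ in that case and $0$ otherwise. Define
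$$H(\sigma)=\sum_{x,j}h_{xj}(\sigma),\qquad H^*=\max_\sigma H(\sigma),\qquad w(P,j)=\sum_{x\in P}w(x,j).$$

**Lemma 1.** *Assume (A1) and (A2). Divide the plane into square pixels of side $\eta=\varepsilon\rho^3/(400\kappa)$. Let $P_s$ be the set of pixels contained in $A_s$, and let $w(x,j)=\int_x\varphi_j$. This is a lattice instance of range $\lceil1/\eta\rceil$, and every placement satisfies*
$$(1-\varepsilon/2)P_{hit}(\sigma)\le H(\sigma)\le P_{hit}(\sigma).$$

The proof is in Appendix A. From now on we work with lattice instances.

Let $n(x)$ be the number of slots covering $x$. Let $V(x)$ be the sum of the $n(x)$ largest demands at $x$, and let $V^+(x)$ be the sum of $V(y)$ over the sites $y$ close to $x$, including $x$. The *loss* of a slot is the decrease in $H$ when its file is erased.

**Lemma 2.** *(a) $R^{-2}\sum_xV(x)\le H^*\le\sum_xV(x)$.*

*(b) In any placement, the losses of the slots covering $x$ sum to at most $V^+(x)$.*

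*Proof.* At most $n(x)$ files are available at $x$, so $\sum_jh_{xj}\le V(x)$. This gives the upper bound in (a). A region contains at most one site from each of the $R^2$ residue classes modulo $R$. All sites of one class can therefore receive their $n(x)$ best files simultaneously, which gives the lower bound.

The loss of a slot is the demand of the pairs $(y,j)$ that it alone serves. These sets of pairs are disjoint for different slots. If the slot covers $x$, then $y$ is close to $x$. This proves (b). ∎

The next lemma shows that the optimum changes little when each site loses a small fraction of its slots, even if those slots hold very popular files.

**Lemma 3.** *Replace each region by a possibly empty subset. Let $n'(x)$ be the number of slots that still cover $x$. The optimum of the new instance is at least*
$$H^*-2\sum_xV^+(x)\Big(1-\frac{n'(x)}{n(x)}\Big).$$

*Proof.* Start from an optimal placement of the original instance. Call $(x,j)$ *lost* if $j$ is available at $x$ with the old regions but not with the new ones. There are at most $n(x)-n'(x)$ lost pairs at $x$, and their total demand is at most $V(x)$. If $n'(x)<n(x)/2$ we abandon them, at a cost of at most $V(x)\le2V^+(x)(1-n'(x)/n(x))$.

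Treat the other lost pairs one at a time, in the new instance. If $j$ is not currently available at $x$, write it into a slot of least loss among those covering $x$. By Lemma 2(b), this loss is at most $V^+(x)/n'(x)\le2V^+(x)/n(x)$. Every treated pair becomes served at some step, so the gains of all steps sum to at least the demand of the treated pairs. Subtracting the losses gives the bound. ∎

## 4. Noisy Better Response in Balanced Networks

In this section we analyze the dynamics at a single temperature. A lattice instance is *$W$-balanced with scales $n\in\mathbb N$ and $V>0$* if
$$n/W\le n(x)\le n,\qquad V/W\le V(x)\le V\qquad\text{for all }x\in X.$$
There is no restriction on the size of $n$.

Let $\ell=Qn$. The *list* $\Lambda_s$ consists of the $\ell$ files with the largest values of $w(P_s,j)$. Ties are broken by index, and the library is padded with blank files if necessary. The state space is $\Omega=\prod_s\Lambda_s$.

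> **Algorithm 1: Noisy Better Response (NBR).** When the clock of slot $s$ rings:
> 1. Draw a file $j$ uniformly from $\Lambda_s$.
> 2. Using the contents of the overlapping caches, compute the change $\Delta$ in $H$ caused by setting $\sigma_s=j$.
> 3. Make the change with probability $\min\{1,\exp(\beta n\Delta/V)\}$.

Slots with the same region have the same *type*, and hence the same list. We identify a type $\tau$ with its region. Let $n_\tau\le n$ be the number of slots of type $\tau$, and let $m_{\tau j}(\sigma)$ be the number of them that store $j$. Put
$$\Phi_\tau=\sum_jm_{\tau j}(m_{\tau j}-1).$$

A distribution on $\Omega$ is *spread* if $\mathbb E\,\Phi_\tau\le n$ for every $\tau$. The uniform distribution is spread, since it has $\mathbb E\,\Phi_\tau=n_\tau(n_\tau-1)/\ell$. So is any fixed placement in which slots of the same type store different files.

**Theorem 2.** *For $R\in\mathbb N$, $W\ge1$ and $\varepsilon\in(0,1)$ there are $\beta$ and $t_0$, depending only on these three parameters, with $\ln t_0\le(2^QW/\varepsilon)^{O(1)}$ and the following property. On every $W$-balanced instance of range $R$, NBR started from a spread distribution satisfies*
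$$\mathbb E\,H(\sigma(t))\ge(1-\varepsilon)H^*\qquad\text{for all }t\ge t_0.$$
*From an arbitrary state in $\Omega$, the same holds for all $t\ge t_0+\ln n$.*

For the proof we rescale the demands so that $V=n$. Then $V^+(x)\le Qn$, and the acceptance probability is $\min\{1,e^{\beta\Delta}\}$. Let $D=2^Q$, which bounds the number of types containing a given site. We fix the constants in the following order:
$$\delta=\frac{\varepsilon}{3WQ},\qquad k=\Big\lceil\frac{8QR}{\delta}\Big\rceil,\qquad T=Dk^2,\qquad b_1=\frac{6WQ^2}{\delta},\qquad b_2=8Q^3\Big(\frac{WDk}{\delta}\Big)^2,$$
$$L=3\Big(\frac{b_2D}{\delta}\Big)^2,\qquad u=\Big\lceil\frac{5T^2Q^2Lb_2}{\delta}\Big\rceil,\qquad\beta=\frac1\delta\ln\frac{u^{u+1}b_2}{\delta},$$
$$C=u^{u+1}b_2e^{\beta ub_2},\qquad t_0=2\beta\Big(\frac{CQL}{\delta}\Big)^2.$$
None of them depends on $n$, $|X|$ or $J$. The stated bound on $\ln t_0$ follows from these definitions. We will also use $\beta\ge u/\delta\ge2QD/\delta$ and $t_0/2\ge2WQ/\delta$.

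### 4.1 Structure of the dynamics

We first show that the lists are long enough, that duplicates remain rare, and that very popular files are usually available.

**Lemma 4.** *(a) For $y\ge W$, the files with $w(x,j)>y$ have total demand at most $n$ at $x$. In particular, there are at most $n/y$ of them.*

*(b) Every file with $w(P_s,j)>QW$ belongs to $\Lambda_s$.*

*(c) The instance formed by any subset of the slots has an optimal placement in which each slot $s$ stores a file of $\Lambda_s$, and slots of the same type store different files.*

*Proof.* (a) If there were $n(x)$ such files, then $V(x)>Wn(x)\ge n$, a contradiction. They are therefore among the $n(x)$ best files at $x$.

(b) Such a file has demand above $W$ at some site of $P_s$. By (a), there are at most $Qn/W\le\ell$ such files, so they all enter the list.

(c) Take an optimal placement and visit the slots in turn. Suppose that $\sigma_s\notin\Lambda_s$, or that another slot of the same type stores $\sigma_s$. Fewer than $Qn=\ell$ other slots have a region meeting $P_s$, so some $j\in\Lambda_s$ is stored in none of them. Writing $j$ into $s$ gains $w(P_s,j)$. The loss is at most $w(P_s,\sigma_s)\le w(P_s,j)$ in the first case and is zero in the second. The change preserves optimality and creates no new violation. ∎

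**Lemma 5.** *If the initial law is spread, the law of $\sigma(t)$ is spread for all $t$. From any initial state it is spread at time $\ln n$.*

*Proof.* When a slot of type $\tau$ changes from $j$ to $j'\ne j$, the value of $\Phi_\tau$ changes by $2m_{\tau j'}-2(m_{\tau j}-1)$. The first term contributes at most $2n_\tau^2/\ell\le n/2$ to the drift.

If $m_{\tau j}\ge2$, the slot has zero loss and accepts every proposal. It then leaves $j$ at rate $1-1/\ell\ge3/4$. Hence
$$\frac{d}{dt}\mathbb E\,\Phi_\tau\le\frac n2-\frac32\,\mathbb E\,\Phi_\tau ,$$
which proves the first claim.

We always have $\Phi_\tau\le n(n-1)$, which settles the second claim for $n\le2$. For $n\ge3$, the differential inequality gives $\mathbb E\,\Phi_\tau\le n/3+\sqrt n\le n$ at time $\ln n$. ∎

It now suffices to prove Theorem 2 for a spread initial law, which we assume from here on. At all times we then have
$$\mathbb E\sum_jm_{\tau j}^2=\mathbb E\,\Phi_\tau+n_\tau\le2n.\tag{1}$$

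Permuting slots within a type preserves $H$, $\Phi_\tau$ and the transition rates. We may therefore apply a uniformly random such permutation to the initial state without changing $\mathbb E\,H(\sigma(t))$. After doing so, the law $\nu_t$ of $\sigma(t)$ is invariant under these permutations for every $t$.

**Lemma 6.** *If $w(x,j)>b_1$ and $t\ge t_0/2$, then $j$ is unavailable at $x$ at time $t$ with probability at most $2\delta$.*

*Proof.* Suppose that $j$ is unavailable at $x$. At least $n/W$ slots cover $x$, and their losses sum to at most $Qn$. At least $n/(2W)$ of them therefore have loss at most $2WQ\le b_1$. By Lemma 4(b), each of these proposes $j$ at rate $1/\ell$, and the proposal is accepted. So $j$ becomes available at rate at least $1/(2WQ)$.

Suppose now that $j$ is available at $x$. It can become unavailable only if exactly one slot $s$ supplies it and that slot accepts another file $j'$. By Lemma 4(a) with $y=b_1/(2Q)$, at most $2Q\ell/b_1$ files have $w(P_s,j')>b_1/2$. Any other file is accepted with probability at most $e^{-\beta b_1/2}\le2/b_1$. So $j$ becomes unavailable at rate at most $3Q/b_1$.

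The probability $z(t)$ of unavailability thus satisfies $z'\le-z/(2WQ)+3Q/b_1$. Consequently $z(t)\le e^{-t/(2WQ)}+6WQ^2/b_1\le2\delta$. ∎

### 4.2 Structure of suboptimal placements

We next bound the distance to the optimum by the gain available from reshuffling a random sample of files.

Partition $\mathbb Z^2$ into $k\times k$ squares. A site is *inner* if all sites close to it lie in its own square. Under a uniformly random shift of the partition, a site fails to be inner with probability at most $4R/k\le\delta/(2Q)$. Fix a shift for which at most $\delta|X|/(2Q)$ sites are not inner. We identify each square $B$ with its set of sites and discard the empty ones, so there are at most $|X|$ squares. The squares are used only in the analysis.

Let $E_B$ be the set of files with $w(x,j)>b_2/Q$ for some $x\in B$. By Lemma 4(a),
$$|E_B|\le k^2Qn/b_2.\tag{2}$$
Let $\mathcal F_B$ consist of the files outside $E_B$ that belong to the list of a slot with $P_s\subseteq B$. At most $T$ types lie inside $B$, so $|\mathcal F_B|\le T\ell$. Moreover, $w(P_s,j)\le b_2$ whenever $P_s\subseteq B$ and $j\in\mathcal F_B$.

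For $F\subseteq\mathcal F_B$ and $\sigma\in\Omega$, put
$$U=\{s:\ P_s\subseteq B,\ \sigma_s\in F\}.$$
The *exchange class* of $\sigma$ consists of the placements in $\Omega$ that agree with $\sigma$ outside $U$ and store files of $F$ in $U$. For fixed $B$ and $F$, these classes partition $\Omega$. Two members of a class are joined inside it by at most $|U|$ single-slot changes, each of which alters $H$ by at most $b_2$.

Let $g_{B,F}(\sigma)$ be the maximum of $H$ over the class of $\sigma$, minus $H(\sigma)$. Then
$$0\le g_{B,F}(\sigma)\le b_2|U|.\tag{3}$$
We choose $F$ at random, independently of the dynamics. Each file of $\mathcal F_B$ is included independently with probability
$$p=\min\{1,L/n\}.$$
Note that $pn\le L$ and $1/p\le n$.

**Lemma 7.** *For $t\ge t_0/2$,*
$$H^*-\mathbb E\,H(\sigma(t))\le6\delta n|X|+\frac1p\sum_B\mathbb E\,g_{B,F}(\sigma(t)).$$

*Proof.* Write $\sigma=\sigma(t)$. Call a slot *free* if $P_s\subseteq B$ and $\sigma_s\notin E_B$ for some square $B$. Let $\sigma^*$ be an optimal placement of the free slots alone, chosen as in Lemma 4(c). Its counts satisfy $m^*_{\tau j}\in\{0,1\}$. It depends on $\sigma$ but not on $F$.

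*Step 1: the target is nearly optimal.* Let $x\in B$ be inner. The number of slots covering $x$ that are not free is $\sum_{\tau\ni x}\sum_{j\in E_B}m_{\tau j}$. By the Cauchy–Schwarz inequality, (1) and (2), its expectation is at most
$$D\sqrt{2n|E_B|}\le Dkn\sqrt{2Q/b_2}=\frac{\delta n}{2QW}\le\frac{\delta\,n(x)}{2Q}.$$
Apply Lemma 3 with $V^+(x)\le Qn$. The inner sites contribute at most $\delta n|X|$ in expectation, and so do the remaining sites. Hence
$$\mathbb E\,H(\sigma^*)\ge H^*-2\delta n|X|.\tag{4}$$

*Step 2: the excluded files are nearly fully served.* Define
$$Y=\sum_B\sum_{x\in B}\sum_{j\in E_B}\big(w(x,j)-h_{xj}(\sigma)\big).$$
At each site, the terms with $w(x,j)\le b_1$ sum to at most $b_1|E_B|\le\delta n$. By Lemmas 4(a) and 6, the other terms have expected sum at most $2\delta n$. Thus
$$\mathbb E\,Y\le3\delta n|X|.\tag{5}$$

*Step 3: copying the target on the sample.* For a type $\tau\subseteq B$, let
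$$d_\tau=\sum_{j\in F}(m^*_{\tau j}-m_{\tau j}).$$
Into the slots of type $\tau$ in $U$, write as many as possible of the files $j\in F$ with $m^*_{\tau j}=1$. Leave any remaining slots unchanged. Doing this for all $\tau\subseteq B$ gives a member of the exchange class of $\sigma$.

In type $\tau$, only $d_\tau^+=\max\{d_\tau,0\}$ of the desired copies are omitted, and each serves demand at most $b_2$. Nothing changes for files outside $F$ or sites outside $B$. Therefore
$$g_{B,F}(\sigma)\ge\sum_{j\in F}\sum_{x\in B}\big(h_{xj}(\sigma^*)-h_{xj}(\sigma)\big)-b_2\sum_{\tau\subseteq B}d_\tau^+.\tag{6}$$
Every file that $\sigma^*$ makes available in $B$ belongs to $\mathcal F_B\cup E_B$, and $h_{xj}(\sigma^*)\le w(x,j)$. It follows that
$$\sum_B\sum_{j\in\mathcal F_B}\sum_{x\in B}\big(h_{xj}(\sigma^*)-h_{xj}(\sigma)\big)\ge H(\sigma^*)-H(\sigma)-Y.\tag{7}$$

*Step 4: few copies are omitted.* The number of free slots of type $\tau\subseteq B$ is $\sum_{j\in\mathcal F_B}m_{\tau j}$, and this is at least $\sum_{j\in\mathcal F_B}m^*_{\tau j}$. So $d_\tau$ has nonpositive mean given $\sigma$. In particular, $d_\tau^+=0$ if $p=1$.

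If $p=L/n<1$, the conditional variance of $d_\tau$ is at most
$$p\sum_j\big((m^*_{\tau j})^2+m_{\tau j}^2\big)\le p\Big(n+\sum_jm_{\tau j}^2\Big).$$
By (1) and Jensen's inequality, $\mathbb E\,d_\tau^+\le\sqrt{3pn}$. There are at most $D|X|$ types, so in both cases
$$\frac{b_2}{p}\sum_B\sum_{\tau\subseteq B}\mathbb E\,d_\tau^+\le b_2D|X|\,n\sqrt{3/L}=\delta n|X|.\tag{8}$$

Take expectations in (6), divide by $p$ and sum over $B$. The lemma follows from (4), (5), (7) and (8). ∎

### 4.3 Convergence analysis

It remains to show that the dynamics soon leaves little gain in the exchange classes.

An *edge* is an unordered pair $e=\{\sigma,\sigma'\}\subset\Omega$ of placements that differ in exactly one slot. The transition rate along it is
$$c(\sigma,\sigma')=\ell^{-1}\min\{1,e^{\beta(H(\sigma')-H(\sigma))}\}.$$
Define the net flow through $e$ and the total net flow at time $t$ by
$$\gamma_e=|\nu_t(\sigma)c(\sigma,\sigma')-\nu_t(\sigma')c(\sigma',\sigma)|,\qquad\Gamma(t)=\sum_e\gamma_e.$$

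**Lemma 8.** *For every $t$,*
$$\frac1p\sum_B\mathbb E\,g_{B,F}(\sigma(t))\le3\delta n|X|+CQL\,\Gamma(t).$$

*Proof.* Fix $B$, and write $g=g_{B,F}$ and $\nu=\nu_t$. The quantity $Z=|F|+|U|$ is constant on each exchange class. Call a class *small* if $Z\le u$.

*Large classes.* Put $z_j=1+\sum_{\tau\subseteq B}m_{\tau j}$, so that $Z=\sum_{j\in F}z_j$. We have $\sum_{j\in\mathcal F_B}z_j\le T\ell+Tn\le2TQn$. By the Cauchy–Schwarz inequality, (1) and $Q\ge4$,
$$\mathbb E\sum_{j\in\mathcal F_B}z_j^2\le T\ell+2Tn+2T^2n\le2T^2Qn.$$
Consequently
$$\mathbb E\,Z^2\le p^2(2TQn)^2+2pT^2Qn\le5pT^2Q^2Ln.$$
By (3) and the choice of $u$,
$$\mathbb E\,[g\mathbf 1_{Z>u}]\le b_2\,\mathbb E\,Z^2/u\le p\delta n.\tag{9}$$

*Small classes.* Fix $F$ and a small class $\mathcal S$. It has at most $u^u$ members, and $H$ varies on it by at most $ub_2$. Let $\hat\sigma$ maximize $H$ on $\mathcal S$, and let $\Gamma_{\mathcal S}$ be the total net flow through the edges inside $\mathcal S$.

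With $f(\sigma)=\nu(\sigma)e^{-\beta H(\sigma)}$, every edge satisfies
$$\gamma_e=\ell^{-1}e^{\beta\min\{H(\sigma),H(\sigma')\}}\,|f(\sigma)-f(\sigma')|.$$
Sum the differences of $f$ along a simple path in $\mathcal S$ from $\sigma$ to $\hat\sigma$, and multiply by $e^{\beta H(\sigma)}$. This gives
$$\nu(\sigma)\le\nu(\hat\sigma)e^{-\beta g(\sigma)}+\ell e^{\beta ub_2}\Gamma_{\mathcal S}.$$
Using this bound for the states with $g(\sigma)>\delta$, we obtain
$$\sum_{\sigma\in\mathcal S}\nu(\sigma)g(\sigma)\le\delta\nu(\mathcal S)+u^{u+1}b_2\big(\nu(\mathcal S)e^{-\beta\delta}+\ell e^{\beta ub_2}\Gamma_{\mathcal S}\big)=2\delta\nu(\mathcal S)+C\ell\,\Gamma_{\mathcal S}.$$

Let $\Gamma_B$ be the total net flow through the edges that change a slot with $P_s\subseteq B$. Such an edge lies inside an exchange class only if *both* files involved belong to $F$, which has probability $p^2$. Summing over the small classes and averaging over $F$ therefore yields
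$$\mathbb E\,[g\mathbf 1_{Z\le u}]\le2\delta+C\ell p^2\,\Gamma_B.\tag{10}$$

Add (9) and (10) and divide by $p$. Since $1/p\le n$ and $\ell p\le QL$, the result is at most $3\delta n+CQL\,\Gamma_B$. Summing over the squares completes the proof. ∎

The last step explains why the density drops out. A specified file is proposed only at rate $1/\ell$, but this is offset by the small probability that the sample contains both files of a given update.

**Lemma 9.** *There is $t_1\in[t_0/2,t_0]$ such that $CQL\,\Gamma(t_1)\le\delta n|X|$ and*
$$\mathbb E\,H(\sigma(t))\ge\mathbb E\,H(\sigma(t_1))-\delta n|X|\qquad\text{for all }t\ge t_1.$$

*Proof.* Let $\pi$ be the uniform law on $\Omega$, and let $\mathrm{KL}$ denote relative entropy. Under permutations within types, the orbit of $\sigma$ has $\prod_\tau\big(n_\tau!/\prod_jm_{\tau j}!\big)$ members, all with the same probability under $\nu_t$. Hence
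$$\mathrm{KL}(\nu_t\|\pi)\le\sum_\tau\Big(\ln\frac{\ell^{n_\tau}}{n_\tau!}+\mathbb E\sum_j\ln m_{\tau j}!\Big)\le\sum_\tau\Big(\ell+\frac12\mathbb E\,\Phi_\tau\Big)\le2QDn|X|\le\beta\delta n|X|.\tag{11}$$
Here we used $\ell^m/m!\le e^\ell$ and $\ln m!\le m(m-1)/2$.

The chain is irreducible and reversible with respect to the Gibbs law $G\propto e^{\beta H}$. Put
$$\Psi(t)=\mathrm{KL}(\nu_t\|G)=\mathrm{KL}(\nu_t\|\pi)-\beta\,\mathbb E\,H(\sigma(t))+\ln\mathbb E_\pi e^{\beta H}.\tag{12}$$
Then $\Psi\ge0$. Since $0\le H\le n|X|$, inequality (11) gives $\Psi(0)\le2\beta n|X|$.

For an edge $e=\{\sigma,\sigma'\}$, write $\alpha_e=\nu_t(\sigma)c(\sigma,\sigma')$ and $\alpha_e'=\nu_t(\sigma')c(\sigma',\sigma)$. For $t>0$, the forward equation and reversibility give
$$-\Psi'(t)=\sum_e(\alpha_e-\alpha_e')\ln\frac{\alpha_e}{\alpha_e'}\ge2\sum_e\frac{\gamma_e^2}{\alpha_e+\alpha_e'}.$$
The sum $\sum_e(\alpha_e+\alpha'_e)$ is the mean jump rate. It is at most the number of slots, and hence at most $n|X|$. The Cauchy–Schwarz inequality now gives
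$$\Gamma(t)^2\le-\tfrac12\,n|X|\,\Psi'(t).$$
By the mean value theorem, $-\Psi'(t_1)\le4\beta n|X|/t_0$ for some $t_1\in[t_0/2,t_0]$. At that time,
$$\Gamma(t_1)\le n|X|\sqrt{2\beta/t_0}=\frac{\delta n|X|}{CQL}.$$

For $t\ge t_1$ we have $\Psi(t)\le\Psi(t_1)$. By (12), this implies
$$\beta\,\mathbb E\,H(\sigma(t))\ge\beta\,\mathbb E\,H(\sigma(t_1))-\mathrm{KL}(\nu_{t_1}\|\pi),$$
and (11) gives the second claim. ∎

*Proof of Theorem 2.* Apply Lemmas 7 and 8 at the time $t_1$ of Lemma 9. This gives $H^*-\mathbb E\,H(\sigma(t_1))\le10\delta n|X|$. The gap is therefore at most $11\delta n|X|$ for every $t\ge t_0$. By Lemma 2(a),
$$\varepsilon H^*\ge\frac{\varepsilon n|X|}{WR^2}=12\delta n|X|.$$
The statement for an arbitrary initial state follows from Lemma 5. ∎

### 4.4 Discrete placement of caches

In the discrete model of [1], the caches occupy distinct points of $d\mathbb Z^2$, cover discs of radius $r$ and have a common capacity $K\le J$. Users are uniform on $A_{cov}$, and the popularities are $a_1\ge\dots\ge a_J$.

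**Corollary 1.** *In this model, start every cache with the $K$ most popular files and run NBR on the exact hit probability, with a suitable common temperature. The expected hit probability is at least $1-\varepsilon$ times the optimum for all $t\ge\exp\big((c/\varepsilon)^{O(1)}\big)$, where $c$ depends only on $r/d$.*

*Proof.* Take $d=1$. Divide each grid square into pieces according to membership in the discs of radius $r$ centred at all points of $\mathbb Z^2$. Every square has the same finite number $c_1$ of pieces of positive area. Let $c_2>0$ be their least area, and let $c_3$ bound the number of discs containing a point.

Represent piece $i\in\{0,\dots,c_1-1\}$ of square $(z_1,z_2)$ by the site $(c_1z_1+i,z_2)$. Its demand for file $j$ is $a_j$ times its area. The covered pieces form a lattice instance with $H=|A_{cov}|\,P_{hit}$, whose range depends only on $r$. Moreover,
$$K\le n(x)\le c_3K,\qquad c_2\sum_{j\le K}a_j\le V(x)\le c_3\sum_{j\le K}a_j.$$
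So the instance is $W$-balanced with $W$ depending only on $r$.

The initial placement lies in $\Omega$. Distinct caches have distinct types, so it has $\Phi_\tau=0$ for all $\tau$. Theorem 2 applies. ∎

## 5. Local Temperatures for General Networks

In this section we allow $n(x)$ and $V(x)$ to vary arbitrarily, even between adjacent sites. The caches split into balanced groups by a local rule, and each group runs NBR at its own temperature.

### 5.1 Division into tiers

Given the accuracy $\varepsilon$, put $\Theta=3Q^3/\varepsilon$ and $W_0=\Theta^{16/\varepsilon}$. Let $\xi$ be uniform on $[0,1)$ and known to all caches. The *level* of a number $y>0$ is
$$\operatorname{lev}(y)=\lfloor\xi+\log_{W_0}y\rfloor.$$
Call $y$ *borderline* if $\operatorname{lev}(y/\Theta)\ne\operatorname{lev}(\Theta y)$. For fixed $y$, this has probability $\varepsilon/8$. Below, $n(x)$ and $V(x)$ always refer to the original instance.

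> **Algorithm 2: Tiered Noisy Better Response.**
> 1. Discard a site $x$ if $V(x)=0$, if $V(y)>\Theta V(x)$ for some close site $y$, or if $n(x)$ or $V(x)$ is borderline.
> 2. Give each remaining site the tier $(\operatorname{lev}n(x),\operatorname{lev}V(x))$.
> 3. Among the remaining sites of its region, each cache retains those with the least value of $\operatorname{lev}n(x)$ and joins their tier. A cache with no remaining site stores arbitrary files.
> 4. Each tier $(i,i')$ runs NBR on its own slots and retained regions, from a uniformly random state. It uses accuracy $\varepsilon/2$ and
> $$W=2W_0,\qquad n=\lfloor W_0^{i+1-\xi}\rfloor,\qquad V=W_0^{i'+1-\xi}.$$

Sites are discarded only for the purpose of making decisions. Every cache continues to serve its whole region.

**Theorem 3.** *On every lattice instance of range $R$ and for every $\varepsilon\in(0,1)$, Algorithm 2 satisfies $\mathbb E\,H(\sigma(t))\ge(1-\varepsilon)H^*$ for all $t\ge t_0(R,2W_0,\varepsilon/2)$. This time depends only on $R$ and $\varepsilon$.*

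*Proof.* If two close sites survive step 1, their values of $V$ are within a factor $\Theta$ of each other. Neither value is borderline, so they have the same level. The sites retained by a cache therefore belong to a single tier, and step 3 is well defined.

Suppose that a surviving site $x$ is removed from the region of a slot in step 3. That slot covers a site $y$ close to $x$ with
$$\operatorname{lev}n(y)<\operatorname{lev}n(x)=\operatorname{lev}(n(x)/\Theta),$$
so $n(y)<n(x)/\Theta$. There are at most $Q$ such sites $y$. The number $n'(x)$ of slots that retain $x$ thus satisfies
$$1-n'(x)/n(x)\le Q/\Theta\le1/2.\tag{13}$$
In particular, the $n'(x)$ largest demands at $x$ sum to at least $V(x)/2$. Each tier is therefore $2W_0$-balanced with the scales in step 4.

We now bound the decrease in the optimum. Fix an optimal placement. A site is discarded as borderline with probability at most $\varepsilon/4$, so these sites cost at most $\varepsilon H^*/4$ in expectation.

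If $x$ is discarded because of a close site $y$, its contribution is at most $V(x)<V(y)/\Theta$. These sites cost at most $(Q/\Theta)\sum_yV(y)$ in total. By Lemma 3 and (13), step 3 costs at most $(2Q^2/\Theta)\sum_yV(y)$. By Lemma 2(a), the last two costs sum to at most
$$3Q^2R^2H^*/\Theta=\varepsilon H^*/4.$$

The resulting instance is the disjoint union of its tiers, so the optima of the tiers have expected sum at least $(1-\varepsilon/2)H^*$. The original objective is at least the sum of the objectives of the tiers. Applying Theorem 2 to each tier, conditionally on $\xi$, gives $\mathbb E\,H(\sigma(t))\ge(1-\varepsilon/2)^2H^*\ge(1-\varepsilon)H^*$. ∎

### 5.2 Complexity analysis

*Proof of Theorem 1.* Lemma 1 and Theorem 3 with accuracy $\varepsilon/2$ give
$$\mathbb E\,P_{hit}(\sigma(t))\ge\mathbb E\,H(\sigma(t))\ge(1-\varepsilon/2)H^*\ge(1-\varepsilon)\max_\sigma P_{hit}(\sigma).$$
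The range is polynomial in $\kappa/(\varepsilon\rho)$, and hence so are $Q$ and $\ln W_0$. The bound on $t^*$ follows from the bound on $t_0$ in Theorem 2. ∎

Tiers and lists are computed once, by sorting demands and counting slots within a bounded distance. After that, only caches with overlapping regions exchange information. If the number of copies of each file is kept in a counter for each site, an update takes $O(R^2)$ counter operations.

The expected total number of updates is $t^*\sum_iK_i$. Given the pixel instance, a sequential simulation is therefore a randomized efficient polynomial-time approximation scheme for Problem 1 under (A1) and (A2). By Markov's inequality, replacing $\varepsilon$ with $\varepsilon\varepsilon'$ gives a $(1-\varepsilon)$-approximation with probability at least $1-\varepsilon'$.

The dynamics can be run on file identifiers, as with the virtual caches of [8]. Each slot then downloads at most one file, at time $t^*$. Running ordinary best response afterwards can only increase the hit probability, so it ends in a Nash equilibrium with the same guarantee.

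## 6. Local Optima and Exact Optimization

In this section we explain why the algorithm uses noise and why it aims only at an approximation.

### 6.1 Best response

In the placement game of [1], each cache maximizes the hit probability given the contents of the others. The suboptimal equilibria reported there differ from the optimum by about $10^{-3}$. The gap can be much larger.

**Proposition 1.** *With equal discs, uniform users, $K=1$ and two equally popular files, there are strict Nash equilibria whose ratio to the optimum is arbitrarily close to $2/3+\sqrt3/(4\pi)<0.805$.*

*Proof.* Place $2M$ discs of radius one on a line, with distances between consecutive centres equal to $1,1+\zeta,1,1+\zeta,\dots,1$ for a small $\zeta>0$. Only consecutive discs overlap. Let $\lambda(z)$ be the area common to two of them at distance $z$.

Store the files in the order $1,2,2,1,1,2,2,\dots$, so that neighbours agree exactly across the longer gaps. A cache that changes its file creates an overlap of area $\lambda(1)$ between equal files. It removes at most one such overlap, of smaller area $\lambda(1+\zeta)$. The placement is thus a strict equilibrium.

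The alternating placement has no overlap between equal files and is optimal. The ratio is $1-(M-1)\lambda(1+\zeta)/(2M\pi)$. Now let $M\to\infty$ and $\zeta\to0$, and use $\lambda(1)=2\pi/3-\sqrt3/2$. ∎

### 6.2 Hardness

**Proposition 2.** *There is a constant $R$ for which computing $H^*$ on lattice instances of range $R$ is NP-hard, even with two files and one slot per cache.*

*Proof.* Maximum cut is NP-hard on graphs of maximum degree three [18]. Draw such a graph on a grid of polynomial size, with edges along grid paths and boundedly many paths through each grid point. Crossings are allowed.

Subdivide each edge at every interior grid point of its path, and once more if needed to make the number of its new vertices even. The maximum cut increases by exactly the total number of new vertices. After magnifying the grid by a constant factor, each edge of the new graph can be assigned its own site within a bounded distance of its endpoints.

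Let each vertex be a cache that covers the sites of its edges, and give both files demand one at every site. Then $H^*$ equals the number of edges plus the maximum cut. ∎

In these instances $H^*$ is an integer of polynomial size. A running time polynomial in both the instance size and $1/\varepsilon$ is therefore impossible for lattice instances unless $\mathrm{NP}=\mathrm{RP}$.

## 7. Discussion and Conclusion

We have shown that single-file updates with local information come arbitrarily close to the optimal hit probability, for convex regions of comparable diameter and inradius and locally regular demand. The number of updates per slot is independent of the size and density of the network, the capacities and the library. The geometry confines the necessary improvements to bounded squares, and the additivity of the objective over files confines them to small samples of files.

The constants in the proof are far too large to guide the choice of a temperature in practice, and we have not evaluated the algorithm numerically. It would be useful to know whether a singly exponential bound holds without the balance condition.

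The theorem also does not cover unbounded ratios between cell sizes or demand concentrated on arbitrarily small spots. Finally, the algorithm assumes that the demand is known. A comparable finite-time guarantee for a policy driven only by requests is a natural next question.

## Appendix A. Proof of Lemma 1

The pixels of $P_s$ lie in $A_s$. This gives $H\le P_{hit}$ and the bound on the range.

By (A1), every region contains a disc of radius $\rho/2$ centred at a point of the grid $(\rho/2)\mathbb Z^2$. Choose one such point as the *anchor* of the region, and put $\theta=1-4\eta/\rho$.

Suppose that $A_s$ has anchor $z$, and let $y\in A_s$. By convexity, $A_s$ contains the disc of radius $(1-\theta)\rho/2=2\eta$ around $z+\theta(y-z)$. It therefore contains the pixel of that point.

Fix a placement and a file $j$. Let $U_z$ be the union of the regions with anchor $z$ whose caches store $j$. The contracted set $z+\theta(U_z-z)$ lies in $U_z$, has area $\theta^2|U_z|$, and is covered by pixels at which $j$ is available. The part of $U_z$ not covered by such pixels thus has area at most
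$$(1-\theta^2)|U_z|\le(8\eta/\rho)|U_z|.$$
Since $U_z$ lies within distance one of $z$, assumption (A2) bounds the demand for $j$ in this part by $(8\kappa\eta/\rho)\int_{U_z}\varphi_j$.

A point belongs to at most $(4/\rho+1)^2\le25/\rho^2$ of the sets $U_z$. Summing over $z$ and $j$ gives
$$P_{hit}(\sigma)-H(\sigma)\le\frac{200\kappa\eta}{\rho^3}P_{hit}(\sigma)=\frac\varepsilon2P_{hit}(\sigma).\qquad∎$$

## References

[1] K. Avrachenkov, J. Goseling and B. Serbetci. A low-complexity approach to distributed cooperative caching with geographic constraints. *Proc. ACM Meas. Anal. Comput. Syst.* 1(1), 2017.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch and G. Caire. FemtoCaching: Wireless content delivery through distributed caching helpers. *IEEE Trans. Inf. Theory* 59(12), 2013.

[3] J. Pintér and R. Stangl. Homogeneous network caching is fixed-parameter tractable parameterized by the number of caches. arXiv:2604.17546, 2026.

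[4] B. Błaszczyszyn and A. Giovanidis. Optimal geographic caching in cellular networks. *IEEE ICC*, 2015.

[5] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1), 1985.

[6] S. Chaplick, M. De, A. Ravsky and J. Spoerhase. Approximation schemes for geometric coverage problems. *ESA*, 2018.

[7] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13(2), 1988.

[8] A. Chattopadhyay, B. Błaszczyszyn and H. P. Keeler. Gibbsian on-line distributed content caching strategy for cellular networks. arXiv:1610.02318.

[9] G. Neglia, E. Leonardi, G. Ricardo and T. Spyropoulos. A Swiss army knife for caching in small cell networks. arXiv:1912.10149.

[10] A. Maddux, R. Ouhamma and M. Kamgarpour. Finite-time convergence to an ε-efficient Nash equilibrium in potential games. arXiv:2405.15497.

[11] D. Shah and J. Shin. Dynamics in congestion games. *ACM SIGMETRICS*, 2010.

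[12] H. Borowski and J. Marden. Fast convergence in semi-anonymous potential games. arXiv:1511.05913.

[13] D. Skachkov and Y. Dorn. Single-vertex Metropolis on minor-free graphs: A general EPTAS. arXiv:2611.22023, 2026.

[14] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* 23, 1971.

[15] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[16] P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* 3(3), 1993.

[17] N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. *ACM EC*, 2009.

[18] M. Yannakakis. Node- and edge-deletion NP-complete problems. *ACM STOC*, 1978.
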